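# Noiseless Adaptive Informative Path Planning in Metric Spaces: Ratio O(log m + log² R) for Priors of Skew R

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive *informative path planning* (IPP), a robot moves in a metric space and takes observations until it knows which of $m$ hypotheses is true. The objective is to minimize the expected distance traveled. For noiseless observations, the best polynomial-time approximation ratio known in terms of $m$ is $O(\log^2 m)$. This paper gives a deterministic polynomial-time algorithm with ratio $O(\log m+\log^2 R)$. Here the *skew* $R<m$ is the largest number of hypotheses that together are no more probable than the most probable one.

The ratio is $O(\log m)$ whenever the prior probabilities are within a factor $2^{O(\sqrt{\log m})}$ of one another, and it is $o(\log^2 m)$ whenever $R=m^{o(1)}$. For $R=m^{\Omega(1)}$ it has the same order as the known bound. On instances with $\log R\le\log^\beta m$, where $0\le\beta\le1$, the resulting exponent $\max\{1,2\beta\}$ of $\log m$ is optimal unless NP has quasi-polynomial Las Vegas algorithms. The main tool is an algorithm for submodular orienteering that may double the length budget and whose loss is governed by the entropy of its own marginal gains.

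## 1 Introduction

A robot that travels in order to identify the state of its environment has two different jobs:

- While many hypotheses remain plausible, it must *explore*, and any observation that reduces its uncertainty is useful.
- Once a single hypothesis dominates, it must *verify* that hypothesis by ruling out every rival, however improbable.

Adaptive informative path planning (IPP) asks for a policy that does both at minimum expected travel cost. Verification contains the group Steiner problem, which is hard to approximate within nearly two logarithmic factors. Existing guarantees pay at least two such factors for exploration as well. This paper shows that one suffices.

Throughout, observations are noiseless and distances form a metric. Let $n$ be the number of sensing locations, $m$ the number of hypotheses, $\delta$ the smallest prior probability, and $P$ a common denominator of the prior probabilities. Define the *skew* $R$ as the largest size of a set of hypotheses whose total probability is at most the largest single probability $\rho_{\max}$. Then $R\le\min\{m-1,\rho_{\max}/\delta\}$, and the uniform prior has $R=1$.

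| Source | Polynomial-time ratio |
|---|---|
| RAId (Lim et al., 2016, Theorem 3) | $O(\log^{2+\epsilon}n\,\log P\,\log(1/\delta))$ |
| Gupta et al. (2017); Tan et al. (2023) | $O(\log^2 n\,\log m)$ |
| Belgi and Nutov (2026), through the reduction of Gupta et al. | $O(\log\min\{n,m\}\,\log m)$ |
| **Theorem 3 below** | $O(\log m+\log\min\{n,R\}\,\log R)$ |

Up to a constant factor, the new bound is never worse than the earlier ones. It saves the whole factor $\log\min\{n,m\}$ when $R\le 2^{O(\sqrt{\log m})}$. It does not improve the order when $R=m^{\Omega(1)}$, and there a smaller exponent is excluded under a standard complexity assumption (Theorem 4).

Two further consequences hold for every prior. First, any $\gamma$-approximation for the deterministic group Steiner path problem gives ratio $(1+\epsilon)\gamma+O(\epsilon^{-2}\log m)$ for IPP, for $0<\epsilon\le1$. Second, if the robot may err with a fixed small probability, its cost can be kept within $O(\log m)$ of the best error-free policy (Theorem 5).

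The saving comes from a cancellation. Against a walk with $p$ useful stops, efficient orienteering algorithms lose a factor of about $\log p$. Earlier analyses pay this loss each time the hypothesis set is halved. However, a walk whose gains are spread over $p$ stops is also more informative: learning which stop produced an unexpected observation is worth about $\log p$ bits. To make the two logarithms cancel when the gains have very different sizes, we prove an orienteering guarantee in terms of the entropy of the gains (Theorem 2).

Section 2 reviews earlier work. Section 3 states the problem and the algorithm, and Section 4 proves the approximation bound. Section 5 gives the lower bounds, Section 6 treats identification with a small error probability, and Section 7 lists what remains open.

## 2 Background

### 2.1 Related Work

Gupta et al. (2017) studied IPP with binary observations under the name *isolation problem*. They reduced it to group Steiner orienteering at the loss of a factor $O(\log m)$, and showed that it inherits the hardness of the group Steiner problem. Lim et al. (2016) allowed arbitrary observations and built RAId on the combinatorial algorithm of Calinescu and Zelikovsky (2005). Navidi et al. (2020) treated general submodular goals, and Tan et al. (2023) treated limited adaptivity. From this line of work we take the comparison with the branch of an optimal policy that follows the most likely observations. The doubling of budgets comes from minimum latency algorithms (Blum et al., 1994).

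Entropy arguments and skew-dependent bounds are known for decision trees with unit test costs. In particular, Li et al. (2020) proved that the greedy tree has ratio $O(\log(1/\delta)/\log C^*+\log(\rho_{\max}/\delta))$, where $C^*$ is the optimal cost. That setting involves no routing.

Chekuri and Pál (2005) gave a logarithmic approximation for submodular orienteering in quasi-polynomial time. Polynomial-time progress is recent. For the group Steiner problem with $\kappa$ groups, Chen and Zhu (2026) obtained $O(\log^{1+\epsilon}n\log\kappa)$, and Hajiaghayi and Yun (2026) obtained $O(\log n\log\kappa)$. The closest work to ours is that of Belgi and Nutov (2026). They approximate submodular orienteering within $O(\log p)$ against walks with $p$ useful stops, and they deduce the ratio $O(\log^2m)$ for the isolation problem.

Our search belongs to the framework of the last two papers. Hajiaghayi and Yun introduced the exchange of one partial walk for another, charged by the suffix on which they differ and analyzed through the entropy of histories. Belgi and Nutov bounded the total charge along every execution, with all steps earning equal credit. We add a clock that accommodates unequal gains, and this yields the entropy guarantee. We prove everything needed about the search from scratch.

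### 2.2 Preliminaries on Group Steiner Trees

Let $d$ be a metric on $X\cup\{r\}$, where $r\notin X$ and $|X|=n$. Put $d_0=\min_{x\in X}d(r,x)>0$. A *walk* $w=(x_1,\dots,x_j)$ is a possibly empty sequence of *stops* in $X$. It starts at $x_0=r$ and has length $\sum_i d(x_{i-1},x_i)$. We write $w_i$ for its prefix with $i$ stops and $wx$ for its extension by $x$.

Given $\kappa$ nonempty *groups* $V_1,\dots,V_\kappa\subseteq X$, the *group Steiner path* problem asks for a shortest walk that meets every group. The *group Steiner tree* problem asks for a cheapest tree that contains $r$ and meets every group. By doubling a tree, one sees that their optima are within a factor of two.

**Theorem 1** (Halperin and Krauthgamer, 2003)**.** *For every fixed $\epsilon>0$, the group Steiner tree problem has no $O(\log^{2-\epsilon}\kappa)$-approximation in quasi-polynomial time, unless NP has quasi-polynomial Las Vegas algorithms.*

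The theorem is often quoted for polynomial-time algorithms. Its proof is a quasi-polynomial reduction and so covers the form above. We use it only in Section 5.

Below, $\log$ is binary, logarithmic factors in asymptotic bounds are at least one, and all input numbers are rational.

## 3 Informative Path Planning

### 3.1 Problem Definition

An instance consists of the metric above, a set $H$ of $m\ge2$ hypotheses, and a positive prior $\rho$ on $H$. If $h$ is true, a visit to $x$ produces the observation $h(x)$. Any two hypotheses differ at some location.

A *policy* $\pi$ starts at $r$ and chooses each location as a function of the observations so far. It ends when only one hypothesis is consistent with them. Let $C(\pi,h)$ be the distance traveled when $h$ is true.

**Problem 1.** *Find a policy minimizing $C(\pi)=\sum_{h\in H}\rho(h)C(\pi,h)$.*

Fix an optimal policy $\pi^*$ that never repeats a location. Our policies may pass through $r$, and may finish a walk after the answer is known. Removing these moves only lowers their cost.

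Let $L_h$ be the length of a shortest walk whose observations distinguish $h$ from every other hypothesis. The route of $\pi^*$ under $h$ is such a walk, so

$$L_h\le C(\pi^*,h).\tag{1}$$

### 3.2 Informative Walks

A *reward* is a monotone submodular function $f:2^X\to[0,1]$ with $f(\emptyset)=0$, whose values are rational and computable in polynomial time. We apply $f$ to a walk through its set of stops, and write $f(A\mid A')=f(A\cup A')-f(A')$. The *gains* of a walk $w$ are $c_i=f(w_i)-f(w_{i-1})$. Its *score* is

$$E_f(w)=\sum_i\phi(c_i),\qquad \phi(c)=c\ln(e/c),\quad\phi(0)=0.$$

The function $\phi$ is increasing and concave on $[0,1]$, and $E_f(w)\ge f(w)$. A walk can thus score well by collecting a large reward, or by collecting a smaller reward in many pieces.

Fix a parameter $\eta\in(0,1/2]$. For a set $S$ of consistent hypotheses, let $\rho_S$ be the prior conditioned on $S$. Let $o_x$ be a most likely observation at $x$ under $\rho_S$, and define

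$$M_x=\{h\in S:h(x)\ne o_x\},\qquad f_S(A)=\min\Big\{1,\ \frac2\eta\,\rho_S\Big(\bigcup_{x\in A}M_x\Big)\Big\}.$$

This is a truncated coverage function, and hence a reward.

### 3.3 Algorithm

Algorithm 1 uses two subroutines. One is any deterministic polynomial-time algorithm for the group Steiner path problem. We write $\gamma(\kappa)$ for its ratio on instances with at most $\kappa$ groups. The other is FindWalk$(f,B,p)$, described in Section 3.4. It seeks a walk of high score with length at most $2B$ and at most $2p$ stops.

**Algorithm 1** (Explore and Verify)

Set $S\leftarrow H$ and $B\leftarrow d_0$. While $|S|>1$, perform one of the following steps.

1. *Verify.* If some $h\in S$ has $\rho_S(h)\ge1-\eta$, compute a group Steiner path for the groups $\{x:h'(x)\ne h(x)\}$, $h'\in S\setminus\{h\}$, and traverse it.
2. *Explore.* Otherwise compute $w\leftarrow$ FindWalk$(f_S,B,n)$. If $E_{f_S}(w)\ge1/400$, traverse $w$.
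3. *Double.* If the score in step 2 is below $1/400$, set $B\leftarrow2B$.

After each traversal, remove the inconsistent hypotheses from $S$, and return to $r$ if $|S|>1$.

### 3.4 Searching for an Informative Walk

Fix a reward $f$, a budget $B>0$, and an integer $p$ with $1\le p\le n$. The search extends walks one stop at a time. It sometimes abandons a walk and continues from a similar one, recording the reward of the abandoned suffix as a *debt*. Weights on walks control both the number of walks and the debts. A walk is extended only when it has enough weight, and debt is incurred only when weight is increased.

Let $N=2^K$ be the least power of two with $N\ge\max\{4n,2^{12}\}$, and put

$$Q=200KN,\qquad g(w)=\lfloor Qf(w)\rfloor,\qquad \nu_*=N^{-61},\qquad\mu_*=N^{-66}.$$

Note that $Q+1\le N^2$. The *rounded length* of a walk is

$$\ell(w)=\sum_i\big(1+\lfloor p\,d(x_{i-1},x_i)/B\rfloor\big).$$

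A walk is *admissible* if $\ell(w)\le2p$. Every walk with length at most $B$ and at most $p$ stops is admissible. Every admissible walk has length at most $2B$ and at most $2p$ stops.

**The clock.** Give the prefixes of a walk integer times $t_i=t(w_i)$ as follows. Set $t_0=0$, and let $t_j$ be the least integer $t>t_{j-1}$ such that

$$\sum_{i=1}^j\frac{Qc_i}{t-t_{i-1}}\le K.\tag{2}$$

We call $t(w)$ the *clock* of $w$. It measures accumulated gains and is unrelated to travel distance. For an integer $s\le t(w)$, let $w|_s$ be the shortest prefix of $w$ with clock at least $s$. This is the empty walk when $s\le0$. For fixed $s$, no walk of the form $w|_s$ is a proper prefix of another.

**Anchors and prices.** For $0\le k\le K$, partition $\{0,\dots,N-1\}$ into consecutive *intervals of level $k$*, each of size $2^k$. For such an interval put $s(I)=\min I+1-2^k$. If $t(w)\in I$, the *$k$-anchor* of $w$ is $u_k(w)=w|_{s(I)}$, and

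$$2^k\le t(w)-s(I)+1<2^{k+1}.\tag{3}$$

Thus $u_0(w)=w$, and $u_k(w)$ is a prefix of $u_{k-1}(w)$. Define the *prices* $\lambda_k$, for $1\le k\le K$, and the *shares* $\nu_k$, for $0\le k\le K$, by

$$\lambda_k(w)=17+\Big\lceil\frac{g(w)-g(u_k(w))}{2^{k-1}}\Big\rceil,\qquad \nu_k(w)=N^{-7}\prod_{j=k+1}^K4^{-\lambda_j(w)}.$$

**States and batches.** A *state* $z=(w,D)$ is an admissible walk with $t(w)<N$, together with an integer debt $D\ge0$. Its *type* is

$$\big(\text{endpoint of }w,\ \ell(w),\ t(w),\ g(w),\ D\big).$$

Its *successors* are the states of the form $(wx,D)$. A state inherits its clock, anchors, prices and shares from its walk. For a set $Y$ of states, let $\nu_k(Y)=\sum_{z\in Y}\nu_k(z)$.

A *weighting* $\mu$ assigns nonnegative weights to finitely many walks. We write $|\mu|$ for the total weight, and $\mu[v]$ for the total weight of the walks that have $v$ as a prefix. A *batch* for a level-$k$ interval $I$ is a pair $(Z,\mu)$, where $Z$ is a finite set of states with clocks in $I$ and a common $k$-anchor. The weight of the batch is $|\mu|$.

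Algorithm 2 receives a nonempty batch and a set $T$ of blocked types, none of which occurs in the batch. It returns a flag and a batch.

**Algorithm 2** Search$(I,Z,\mu,T)$, where $I$ has level $k$

1. If $k=0$, return (overflow, $Z,\mu$) when $|\mu|<\nu_*$, and (done, $Z,\mu$) otherwise.
2. Set $F\leftarrow\emptyset$, $U\leftarrow\emptyset$ and $\sigma\leftarrow\mu$. Perform steps 3–5 for the left half $J$ of $I$, and then for the right half.
3. Let $Z_J$ consist of the states of $Z$ with clock in $J$ and the successors of states of $U$ with clock in $J$. In $\sigma$, add weight $\mu_*$ to each distinct walk among these successors. Let $\sigma_J$ be the resulting weighting.
4. For each $(k-1)$-anchor $v$ occurring in $Z_J$, queue a batch. It consists of the states of $Z_J$ with that anchor and the restriction of $\sigma_J$ to walks with prefix $v$.
5. While the queue is nonempty, process its first batch $(Z',\mu')$ as follows.
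   - (a) Let $T'$ be $T$ together with the types in $F$. Delete from $Z'$ the states with type in $T'$. If none remain, remove the batch and go to the next iteration.
   - (b) Let (flag, $Z'',\mu''$) $\leftarrow$ Search$(J,Z',\mu',T')$, and set $\sigma\leftarrow\sigma+\mu''$.
   - (c) If the flag is done, add $Z''$ to $U$, remove the batch, and go to the next iteration.
   - (d) Otherwise choose the least $\lambda$ such that $Y=\{z\in Z'':\lambda_k(z)=\lambda\}$ satisfies $\nu_k(Y)>2^\lambda|\mu'|$. Add $Y$ to $F$.
   - (e) If $\nu_k(F)>|\mu|$, return (overflow, $F,\sigma/16$).
   - (f) Leave $(Z',\mu')$ in the queue. Also queue the *promoted* batch $(Y^+,2^\lambda\mu'')$, where
   $$Y^+=\{(w,\ D+g(w)-g(u_k(w))+1):(w,D)\in Y\}.$$
6. Return (done, $U,\sigma/16$).

FindWalk$(f,B,p)$ calls Search on the interval of level $K$. The input is the empty walk with debt $0$ and weight $1$, and $T=\emptyset$. Among the returned walks and their admissible one-stop extensions, FindWalk outputs one of highest score.

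## 4 Analysis

The analysis has two parts. We first show that FindWalk runs in polynomial time and attains a constant score whenever reward $1$ is attainable within the budget (Lemmas 1–5 and Theorem 2). We then convert score into information and bound the costs of exploration and verification separately (Lemmas 6–10). Together these give Theorem 3.

### 4.1 The Search

The clock has two useful properties. A large clock forces a high score, and the prices of every state have a small sum.

**Lemma 1.** *If $w$ is admissible and $t(w)\ge N$, then $E_f(w)\ge1/400$.*

*Proof.* At least $N-2p\ge N/2$ integers $t\in\{1,\dots,N\}$ are not the clock of any prefix of $w$. Each of them lies strictly between some $t_{j-1}$ and $t_j$, and therefore violates (2). Since $Q=200KN$, it follows that

$$200\sum_{i:\,t_{i-1}<t}\min\Big\{1,\frac{Nc_i}{t-t_{i-1}}\Big\}\ge1.$$

Sum over these $t$. The terms with index $i$ add up to at most $\int_0^N\min\{1,Nc_i/y\}\,dy=N\phi(c_i)$. Hence $200N\,E_f(w)\ge N/2$. □

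**Lemma 2.** *Every state has $\sum_{k=1}^K\lambda_k\le27K$. Consequently all its shares are at least $\nu_*$.*

*Proof.* Let $t=t(w)$, and let $I$ be the level-$k$ interval containing $t$. If stop $i$ comes after $u_k(w)$, then $t_{i-1}\ge s(I)$, so $t-t_{i-1}<2^{k+1}$ by (3). For fixed $i$, the sum of $2^{-k}$ over all such $k$ is at most $4/(t-t_{i-1})$. By (2),

$$\sum_k2^{-k}Q\big(f(w)-f(u_k(w))\big)\le\sum_i\frac{4Qc_i}{t-t_{i-1}}\le4K.$$

Also $\lambda_k\le18+2^{1-k}\big(Q(f(w)-f(u_k(w)))+1\big)$. The prices therefore sum to at most $18K+8K+2\le27K$. Each share is at least $N^{-7}4^{-27K}=\nu_*$. □

Next we bound the weights and the size of the recursion. A *leaf* is a call of level $0$. All input states of a leaf have the same walk. Every state returned by any call is an input state of a leaf in its recursion tree.

**Lemma 3.** *A call of level $k$ with input weight $\omega$ is well defined, terminates, and has the following properties.*

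1. *It returns a batch for the same interval, with the same anchor and weight at most $\omega$. If it overflows, the returned states have distinct types, none in $T$, and their total $\nu_k$-share exceeds $\omega$.*
2. *If $\omega<\nu_*$, it overflows.*
3. *Its recursion tree has at most $16^k\max\{1,\omega/\nu_*\}$ leaves.*
4. *Each weighting $\sigma_J$ and each queued batch has weight at most $5\omega$.*

*Proof.* We use induction on $k$. For $k=0$, distinct states differ in debt and hence in type. The claims then follow from Lemma 2.

Let $k\ge1$. If a child call overflows, the induction hypothesis gives

$$\sum_{z\in Z''}4^{-\lambda_k(z)}\nu_k(z)=\nu_{k-1}(Z'')>|\mu'|=\sum_{\lambda\ge1}2^{-\lambda}|\mu'|.$$

So the value $\lambda$ required in step 5(d) exists. The set $Y$ is nonempty, and its types are distinct and lie outside $T'$. Thus $F$ always has distinct types outside $T$, and each overflowing child increases $\nu_k(F)$ by $\nu_k(Y)\ge\nu_*$. There are therefore finitely many such children, and the call terminates.

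Call an overflowing child *final* if it triggers the return in step 5(e). The values $\nu_k(Y)$ of the other overflowing children sum to at most $\omega$. This has two consequences:

- The promoted batches have total weight at most $\omega$.
- The sum of $\max\{|\mu'|,\nu_*\}$ over nonfinal overflowing children is at most $\omega$.

The batches of step 4 have total weight at most $|\sigma_J|$, because none of their anchors is a prefix of another. Each queued batch gives at most one done child, and such a child has $|\mu'|\ge\nu_*$ by property 2.

In the left half $\sigma_J=\mu$, so its done children have total weight at most $2\omega$. By property 3, $U$ then contains at most $2\cdot16^{k-1}\omega/\nu_*\le N^4\omega/\nu_*$ distinct walks. Step 3 consequently adds weight at most $nN^4\omega\mu_*/\nu_*\le\omega$. In the right half, $\sigma_J$ is the sum of $\mu$, the outputs of done children, the outputs of overflowing children, and this added weight. Hence $|\sigma_J|\le\omega+2\omega+\omega+\omega=5\omega$, which proves property 4.

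Over both halves, the done children have total weight at most $\omega+5\omega+\omega$. The nonfinal overflowing children contribute at most $\omega$, and a final child at most $5\omega$. The total is at most $14\omega$, so $|\sigma|\le16\omega$ at all times. This gives the weight bound in property 1. Anchors are preserved because promotion does not change walks, and a successor with clock in $I$ keeps the $k$-anchor.

If $\omega\ge\nu_*$, the same estimate gives $\sum\max\{|\mu'|,\nu_*\}\le14\omega$ over all children, and property 3 follows. Suppose instead that $\omega<\nu_*$. There is a first child, since the input is nonempty and unblocked. When it is called, $\sigma=\mu$, so its weight is below $\nu_*$ and it overflows. Then $\nu_k(F)\ge\nu_*>\omega$, and the call overflows with no further child. This proves property 2 and the remaining case of property 3. □

We now show that the weight gained in a promotion pays for the debt it creates.

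**Lemma 4.** *During FindWalk, every state has debt at most $88KN$, and the top call returns done.*

*Proof.* Put

$$\Gamma(t)=66Kt+16\sum_{j=0}^{K-1}2^j\lfloor t/2^j\rfloor\le82K t.$$

For a state $z=(w,D)$ with clock in $I$, define

$$\Phi_I(z,\mu)=D-\Gamma(t(w))+\sum_{s=s(I)}^{t(w)}\log\frac1{\mu[w|_s]}.$$

The *potential* $\Phi_I(Z,\mu)$ of a batch is the maximum over its states, or $-\infty$ if it has none. Adding weight or deleting states cannot increase the potential.

Consider a level-$k$ call with finite input potential $\alpha$. For a half $J$ and a $(k-1)$-anchor $v$ occurring in $Z_J$, put

$$\Psi_J(v)=\sum_{s=s(I)}^{s(J)-1}\log\frac1{\sigma_J[v|_s]}.$$

We prove two claims by induction on $k$. The returned batch has potential at most $\alpha+2^{k+4}$. Moreover, every batch $(Z',\mu')$ queued for $J$ with anchor $v$ satisfies

$$\Psi_J(v)+\Phi_J(Z',\mu')\le\alpha.\tag{4}$$

Both claims are immediate for $k=0$. For $k\ge1$ we follow the order of execution. If the input of a child satisfies (4), the induction hypothesis gives

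$$\Psi_J(v)+\Phi_J(Z'',\mu'')\le\alpha+2^{k+3}.\tag{5}$$

From then on $\sigma$ dominates both $\sigma_J$ and $\mu''$. Also $w|_s=v|_s$ for $s\le s(J)$ and every walk $w$ in $Z''$. Therefore

$$\Phi_I(z,\sigma)\le\alpha+2^{k+3}\qquad\text{for all }z\in Z''.\tag{6}$$

For a batch of step 4, inequality (4) says that $\Phi_I(z,\sigma_J)\le\alpha$ for each of its states. For $z\in Z$ this holds because $\sigma_J\ge\mu$. Any other state is a successor $(wx,D)$ of some $(w,D)\in U$, and the latter satisfies (6). Write $t=t(w)$ and $t'=t(wx)$. Passing to the successor adds $t'-t$ logarithmic terms, each at most $\log(1/\mu_*)=66K$. Since $t$ and $t'$ lie in different halves of $I$,

$$\Gamma(t')-\Gamma(t)\ge66K(t'-t)+16\cdot2^{k-1}.$$

This pays for the new terms and for the $2^{k+3}$ in (6).

For a promoted batch, start from (5). By (3), multiplying the weighting by $2^\lambda$ lowers $\Phi_J$ by at least $\lambda2^{k-1}$. By the definition of the price, the debt rises by at most $(\lambda-17)2^{k-1}+1\le(\lambda-16)2^{k-1}$. The net decrease is at least $2^{k+3}$, so (4) holds again.

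All returned states satisfy (6). By (3), dividing $\sigma$ by $16$ adds at most $4\cdot2^{k+1}=2^{k+3}$ to the potential. This completes the induction.

The top call has input potential $0$. Take a state $(w,D)$ in any queued batch, and chain (4) through all enclosing calls. We find that $D-\Gamma(t(w))$, plus one logarithmic term for each $s$ with $1-N\le s\le t(w)$, is at most $0$. There are fewer than $2N$ terms. By Lemma 3, each weight in them is at most $5^K\le N^3$, so each term is at least $-3K$. Hence $D\le82KN+6KN$.

It follows that at most $N\cdot N\cdot N\cdot N^2\cdot N^2=N^7$ types occur. In the top call, the states of $F$ have distinct types and share $N^{-7}$ each. Thus $\nu_K(F)\le1$, and this call cannot overflow. □

It remains to compare the search with a good walk. Fix an admissible walk $w^*=(x_1^*,\dots,x_b^*)$ with distinct stops, and put $x_0^*=r$. A state $(w,D)$ *tracks $w^*$ at $i$* if

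$$w\text{ ends at }x_i^*,\qquad\ell(w)=\ell(w_i^*),\qquad Q\,f(w_i^*\mid w)\le D.$$

Tracking is preserved by two operations.

*Extension.* If $i<b$, then $wx_{i+1}^*$ is admissible. If its clock is below $N$, the successor $(wx_{i+1}^*,D)$ tracks at $i+1$, by submodularity.

*Exchange.* Suppose that $(w',D)$ has the same type as the tracking state $(w,D)$, and that $u$ is a prefix of both walks. Then

$$Qf(w_i^*\mid w')\le Qf(w_i^*\mid u)\le Qf(w_i^*\mid w)+Q\big(f(w)-f(u)\big)\le D+g(w')-g(u)+1,\tag{7}$$

because $g(w)=g(w')$. So $(w',D+g(w')-g(u)+1)$ tracks at $i$.

We say that a state tracking at $i$ *leaves* an interval $I$ if $i=b$ or $t(wx_{i+1}^*)>\max I$.

**Lemma 5.** *Suppose that Search$(I,Z,\mu,T)$ returns done and that $z\in Z$ tracks $w^*$. Then there is a tracking state $z'$ with clock in $I$, with the anchor of the call, and with debt at least that of $z$, such that either its type is in $T$, or it is returned and leaves $I$.*

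*Proof.* We use induction on the level $k$. For $k=0$ take $z'=z$, since every extension advances the clock.

Let $k\ge1$. Consider a half $J$ in which some tracking state is queued. Among all tracking states ever queued in this half, let $y$ have the largest debt. The batch of $y$ is eventually removed. So either $y$ is deleted in step 5(a), or it belongs to the input of a done child. In the first case put $y'=y$. In the second case let $y'$ be given by the induction hypothesis.

In both cases $y'$ tracks $w^*$, has clock in $J$, has the $k$-anchor of the call, and has debt at least that of $y$. Furthermore, its type is in $T$, or its type occurs in $F$, or it is added to $U$ and leaves $J$.

Suppose that its type is that of some $y''\in F$. Then $y''$ has clock in $J$, so it entered $F$ during this half. The call did not overflow, so the promoted copy of $y''$ was queued. Apply (7) with $u$ the common $k$-anchor. The promoted copy tracks $w^*$ and has larger debt than $y$, a contradiction. Hence $y'$ has type in $T$, or it lies in $U$ and leaves $J$.

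Apply this to the half containing the clock of $z$. The resulting state serves as $z'$, unless it lies in $U$ and leaves the left half without leaving $I$. In that case its successor along $w^*$ tracks $w^*$ and is queued in the right half. Applying the argument to the right half gives $z'$. □

**Theorem 2.** *For every reward $f$, budget $B>0$ and integer $1\le p\le n$, FindWalk$(f,B,p)$ runs in deterministic polynomial time and returns a walk $w$ with length at most $2B$ and at most $2p$ stops. If some walk with length at most $B$ and at most $p$ stops has reward $1$, then $E_f(w)\ge1/400$.*

*Proof.* Remove repeated stops from the given walk to obtain $w^*$. The initial state tracks $w^*$ at $0$. By Lemmas 4 and 5, the top call returns a tracking state $(w,D)$ that leaves $\{0,\dots,N-1\}$. If it tracks at $b$, then

$$E_f(w)\ge f(w)\ge f(w^*)-D/Q\ge1-88/200.$$

Otherwise an admissible one-stop extension of $w$ has clock at least $N$, and Lemma 1 applies.

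By Lemma 3 there are at most $N^{65}$ leaves. Every call of positive level has a child, so there are at most $(K+1)N^{65}$ calls. Each nonempty walk created extends the walk of a leaf by one stop. With Lemma 4, this bounds the number of walks and states by a polynomial. The weights are dyadic rationals obtained by polynomially many additions and shifts of $O(K)$ bits, so they have polynomial encoding length. Clocks need only be computed up to $N$.

No exact comparison of logarithms is necessary. The proof exhibits a candidate with $f(w)\ge1/2$ or $t(w)\ge N$, and either condition implies $E_f(w)\ge1/400$. These rational tests can replace the score both when choosing the output and whenever we test for a score of at least $1/400$. □

### 4.2 The Policy

We begin with verification. Theorem 2 recovers the group Steiner bound of Belgi and Nutov (2026) by the usual greedy repetition. We include the argument in a weighted form that is also needed in Section 6.

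**Lemma 6.** *Given $\kappa$ groups with positive weights and $\xi\in(0,1/2]$, let $L^*$ be the length of a shortest walk meeting all groups. In polynomial time one can find a walk of length $O(\log\min\{n,\kappa\}\log(1/\xi))L^*$ that misses at most a $\xi$ fraction of the weight. In particular, we may take $\gamma(\kappa)=O(\log\min\{n,\kappa\}\log\kappa)$.*

*Proof.* An optimal walk needs at most $p=\min\{n,\kappa\}$ stops. Start with $B=d_0$. Let $f(A)$ be the fraction of the still uncovered weight that $A$ meets, and call FindWalk$(f,B,p)$. Keep the walk if its score is at least $1/400$, and otherwise double $B$. By Theorem 2, $B\le2L^*$ throughout.

For a kept walk, concavity of $\phi$ gives

$$\frac1{400}\le f(w)\ln\frac{2ep}{f(w)}\le f(w)\ln(2ep)+\sqrt{f(w)}.$$

Thus $f(w)=\Omega(1/\log(2p))$, and $O(\log(2p)\log(1/\xi))$ kept walks suffice. Join them by returning to $r$ after each. For the last claim use unit weights and $\xi=1/(\kappa+1)$. □

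View the possible runs of Algorithm 1 as a tree of steps. The set $S$ at a step consists of exactly those hypotheses whose runs reach it. The step therefore occurs with probability $\rho(S)$.

**Lemma 7.** *The expected cost of all verification steps is at most $\frac{1+\eta}{1-\eta}\,\gamma(R)\sum_h\rho(h)L_h$.*

*Proof.* Consider a step that verifies $h$ in $S$. We have

$$\rho(S\setminus\{h\})\le\frac\eta{1-\eta}\rho(h)\le\rho_{\max}.$$

So there are at most $R$ groups, and the computed walk has length at most $\gamma(R)L_h$. If $h$ is true, the run ends with this walk. Otherwise the return to $r$ at most doubles the cost of the step. Its contribution to the expected cost is at most

$$\big(\rho(h)+2\rho(S\setminus\{h\})\big)\gamma(R)L_h\le\frac{1+\eta}{1-\eta}\,\rho(h)\gamma(R)L_h.$$

Every step with $h\in S$ lies on the run of $h$, and that run ends once $h$ is verified. Hence at most one step in the whole tree verifies $h$. □

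We turn to exploration. The next two lemmas show that a doubling is justified by the cost of $\pi^*$, and that a traversal always yields information.

**Lemma 8.** *If Algorithm 1 doubles $B$ at a step with set $S$, then $\rho_S\{h:C(\pi^*,h)>B\}>\eta/2$.*

*Proof.* Suppose not. Simulate $\pi^*$ from its start, answering $o_x$ at each location $x$. Stop when at most one hypothesis of $H$ is consistent with the answers, or just before a move that would make the length exceed $B$. Let $w$ be the resulting walk.

A hypothesis of $S$ outside $\bigcup_{x\in w}M_x$ is consistent with all the answers. If the simulation stopped for the first reason, there is at most one such hypothesis. Its probability under $\rho_S$ is below $1-\eta$, since this is not a verification step. If it stopped for the second reason, every such hypothesis has $C(\pi^*,h)>B$, so their total probability is at most $\eta/2$.

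In both cases $\rho_S(\bigcup_{x\in w}M_x)\ge\eta/2$, so $f_S(w)=1$. By Theorem 2 the algorithm would not have doubled $B$. □

Let $\mathbb H$ denote Shannon entropy with natural logarithms.

**Lemma 9.** *If $E_{f_S}(w)\ge1/400$, the observations along $w$ have entropy at least $\eta/2000$ under $\rho_S$.*

*Proof.* Let $q_i$ be the probability that $i$ is the first index with $h\in M_{x_i}$. The gains of $f_S$ satisfy $q_i\ge\eta c_i/2$.

The observations determine this first index $i$, if there is one, together with $h(x_i)$. Each possible pair $(i,h(x_i))$ has probability at most $q_i$. It also has probability at most $1/2$, because $h(x_i)$ differs from a most likely observation. The entropy is therefore at least

$$\sum_{i:\,q_i>0}q_i\max\{\ln(1/q_i),\ln2\}\ \ge\ \frac25\sum_i\phi(q_i)\ \ge\ \frac\eta5\sum_i\phi(c_i).$$

The first inequality uses $1+1/\ln2<5/2$. The second uses the monotonicity of $\phi$ and $\phi(\eta c/2)\ge(\eta/2)\phi(c)$. □

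**Lemma 10.** *The expected cost of all exploration steps is at most $64000\,\eta^{-2}\ln m\cdot C(\pi^*)$.*

*Proof.* Let *stage $j$* consist of the steps with budget $B_j=2^jd_0$, and let $a_j$ be the probability of reaching it. For $j\ge1$, the sets $S$ at which the stage is entered are disjoint, and Lemma 8 applies to each. Hence

$$a_j\le\frac2\eta\,\rho\{h:C(\pi^*,h)>B_j/2\}.\tag{8}$$

This also holds for $j=0$, because $C(\pi^*,h)\ge d_0$ for every $h$.

A traversal partitions $S$ into sets $S'$ according to the observations. By the chain rule,

$$\rho(S)\mathbb H(\rho_S)-\sum_{S'}\rho(S')\mathbb H(\rho_{S'})$$

equals $\rho(S)$ times the entropy of those observations. This difference is nonnegative for verification steps. By Lemma 9 it is at least $\rho(S)\eta/2000$ for exploration steps.

Summed over stage $j$, the differences telescope to at most $a_j\ln m$. The expected number of exploration steps in the stage is thus at most $2000\,a_j\ln m/\eta$. Each costs at most $4B_j$, including the return. By (8), the total expected cost is at most

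$$\frac{16000\ln m}{\eta^2}\sum_h\rho(h)\sum_{j:\,B_j<2C(\pi^*,h)}B_j.$$

The inner sum is at most $4C(\pi^*,h)$. □

We can now state the main result.

**Theorem 3.** *Consider a noiseless IPP instance in a metric space, with $n$ locations, $m$ hypotheses and a prior of skew $R$. For every rational $\eta\in(0,1/2]$, Algorithm 1 computes in deterministic polynomial time a policy $\pi$ with*

$$C(\pi)\le\Big(\frac{1+\eta}{1-\eta}\,\gamma(R)+\frac{64000\ln m}{\eta^2}\Big)\,C(\pi^*).$$

*In particular, with $\eta=1/2$ and the subroutine of Lemma 6,*

$$C(\pi)=O\big(\log m+\log\min\{n,R\}\,\log R\big)\,C(\pi^*).$$

*Proof.* Every traversal splits $S$ into at least two nonempty parts. For verification this holds by construction, and for exploration it follows from Lemma 9. The whole tree of runs therefore has at most $m-1$ traversal steps.

By Lemma 8, $B$ is doubled only while $B<\max_hC(\pi^*,h)$. This maximum is at most $n$ times the diameter of the metric, so each run has polynomially many doublings. Together with Theorem 2, this gives the running time. The cost bound follows from Lemmas 7 and 10 and inequality (1). □

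Taking $\eta=\epsilon/4$ gives the ratio $(1+\epsilon)\gamma(R)+O(\epsilon^{-2}\log m)$ stated in the introduction.

## 5 Lower Bounds

On instances with $\log R\le\log^\beta m$, Theorem 3 gives ratio $O(\log^{\max\{1,2\beta\}}m)$. We show that this exponent is optimal. The reduction follows the hardness argument of Gupta et al. (2017), with priors chosen to control the skew.

**Theorem 4.** *Fix $\beta\in[0,1]$ and $\epsilon>0$. Unless NP has quasi-polynomial Las Vegas algorithms, no deterministic polynomial-time algorithm has ratio $O(\log^{\max\{1,2\beta\}-\epsilon}m)$ on all noiseless IPP instances with $\log R\le\log^\beta m$. For $\beta\le1/2$ this holds already for uniform priors.*

*Proof.* We may assume $\epsilon<1$. Take a group Steiner instance with $\kappa$ groups, after contracting edges of zero cost and discarding groups that contain the root. Let $L^*$ be the length of a shortest walk meeting all groups.

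Create hypotheses $h_0,\dots,h_\kappa$. Put $h_i(x)=i$ if $i\ge1$ and $x\in V_i$, and $h_i(x)=0$ otherwise. For a policy $\pi$, let $\tau$ be its route under $h_0$. The runs under $h_i$ and $h_0$ agree until $V_i$ is visited. So $\tau$ meets every group, and it reaches $V_i$ within distance $C(\pi,h_i)$. Conversely, an optimal group Steiner path identifies each of these hypotheses within distance $L^*$. Let $\alpha$ be the ratio of the supposed algorithm.

*Case $\beta\le1/2$.* Use the uniform prior. The computed policy satisfies

$$\sum_{i=1}^\kappa C(\pi,h_i)\le(\kappa+1)\alpha L^*\le2\kappa\alpha L^*.$$

Hence the shortest prefix of $\tau$ that meets half the groups has length at most $4\alpha L^*$. Repeating on the remaining groups gives ratio $O(\alpha\log\kappa)=O(\log^{2-\epsilon}\kappa)$, contrary to Theorem 1.

*Case $\beta>1/2$.* By decreasing $\beta$ and $\epsilon$ slightly, we may assume that $\beta$ is rational. Add dummy hypotheses until their total number, including $h_0,\dots,h_\kappa$, is

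$$m=2^{\lceil(\log2\kappa)^{1/\beta}\rceil}.$$

Attach a new location to $r$ by an edge of length $d_0/m$, where $d_0\le L^*$ refers to the original metric. At this location each dummy gives its own nonzero observation. All other new observations are $0$.

Give $h_1,\dots,h_\kappa$ weight $1$, give every other hypothesis weight $\kappa$, and normalize. Then $R=\kappa$, so $\log R\le\log^\beta m$. Consider the policy that visits the new location and then, if necessary, follows an optimal group Steiner path. Its unnormalized cost is at most

$$m\kappa\cdot\frac{2d_0}m+2\kappa L^*\le4\kappa L^*.$$

Since $h_0$ has weight $\kappa$, the route $\tau$ of the computed policy has length at most $4\alpha L^*$. Here $\alpha=O(\log^{2-\epsilon/\beta}\kappa)$, and the instance has quasi-polynomial size. This again contradicts Theorem 1. □

## 6 Identification with a Small Error Probability

A robot may be content to stop once one hypothesis is sufficiently probable. Lim et al. (2016) use such a rule in their extension of RAId to noisy sensors. With noiseless observations and a fixed confidence level, the rule removes the second logarithm for every prior.

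**Theorem 5.** *For every noiseless IPP instance and rational $\xi\in(0,1/2]$, one can compute in deterministic polynomial time a policy that always ends by naming a hypothesis of posterior probability at least $1-\xi$. Its expected cost is*

$$O\big(\log m+\log\min\{n,R\}\,\log(1/\xi)\big)\,C(\pi^*),$$

*where $\pi^*$ is an optimal error-free policy.*

*Proof.* Run Algorithm 1 with $\eta=1/2$. To verify $h$, use Lemma 6 with parameter $\xi$, giving the group of $h'$ weight $\rho(h')$. If all observations on the walk agree with $h$, stop and name $h$. The surviving rivals then have total prior probability at most $\xi\rho(S\setminus\{h\})\le\xi\rho(h)$. The posterior of $h$ is therefore at least $1/(1+\xi)\ge1-\xi$.

Each verification walk still splits $S$, and it still ends the run of the hypothesis being verified. So the proofs of Lemmas 7 and 10 and the running time bound apply, with the length factor of Lemma 6 in place of $\gamma(R)$. □

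## 7 Conclusion

In noiseless IPP on a metric space, exploration can be done at $O(\log m)$ times the optimal cost. The rest of the approximation ratio comes from a deterministic covering problem with at most $R$ groups. The resulting bound $O(\log m+\log^2R)$ has the optimal exponent throughout the range of Theorem 4, under the complexity assumption stated there.

The result is theoretical. The running time is a polynomial of very large degree, the constants are not optimized, and we report no experiments. A fast version of Theorem 2 would be needed for use on a robot. It also remains open whether the ratio can be lowered by factors such as $\log\log m$, which our lower bounds do not exclude. Our analysis does not cover noisy observations.

## References

A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *Proc. ACM Symp. on Theory of Computing*, 1994.

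G. Calinescu and A. Zelikovsky. The polymatroid Steiner problems. *J. Combinatorial Optimization*, 9(3):281–294, 2005.

C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *Proc. IEEE Symp. on Foundations of Computer Science*, pages 245–253, 2005.

Q. Chen and W. Zhu. Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3), 2017. arXiv:1003.0722.

M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proc. ACM Symp. on Theory of Computing*, 2003.

R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2020. arXiv:1906.11385.

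Z.W. Lim, D. Hsu, and W.S. Lee. Adaptive informative path planning in metric spaces. *Int. J. Robotics Research*, 35(5), 2016.

F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 68(3), 2020. arXiv:1606.01530.

R. Tan, R. Ghuge, and V. Nagarajan. Informative path planning with limited adaptivity. arXiv:2311.12698, 2023.
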